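# How much simulation does it take to propagate many small systematic uncertainties?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central-limit treatment of $p$ systematic uncertainties in $N$ channels rests on a covariance matrix, which usually has to be obtained from simulation. We determine the minimax error on this matrix over all simulation strategies, adaptive ones included, up to absolute constants and $4N$ additional runs. We assume a quadratic response, variations of at most one standard deviation per source, and independent Gaussian Monte Carlo noise. No source may carry more than a share $h$ of the variance in any direction, where $h$ is at least a large multiple of $(N+\log p)/p$. With $k\le p$ pairs of runs and simulated luminosity $T$, the optimal squared relative error is of order

$$\min\Big\{N,\ N^2\Big[\frac1k-\frac1p+\min\Big(\frac1T,\frac p{T^2}\Big)+\frac hT\Big]\Big\}.$$

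It follows that *i)* if $p\ll N^2$ and the second derivatives are unrestricted, a small error requires $(2-o(1))p$ runs, and *ii)* at large luminosity, two rounds of simulation improve on every non-adaptive design by a factor of order $1/h$.

## 1 Introduction

An LHC likelihood may contain thousands of nuisance parameters. Fichet [1] used the central limit theorem to marginalise them in closed form when they are small and independent. The inputs are the first and diagonal second derivatives of the event yields. Later simplified likelihoods likewise start from moments or from linear responses [2, 3].

These inputs are seldom known analytically. The direct way to obtain them is to run a simulation at the nominal point and then shift each of the $p$ sources up and down. This has two costs: the $2p+1$ runs, and the events needed to suppress the Monte Carlo noise in each run. We ask how far either cost can be reduced.

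The closest earlier work is Roe's [4]. It compares the statistical errors of two particular methods, which vary the sources one at a time ("unisim") or all at random ("multisim"). The effect of estimating a covariance from finitely many random simulations is also well studied in cosmology [5]. Neither line of work bounds what an arbitrary strategy can achieve. Such bounds are known for estimating a trace from noiseless queries [6]. For one channel, our problem is close to estimating the norm of a vector from noisy linear measurements, and the algorithm of [7] has an error corresponding to our $1/T$ regime.

To our knowledge, the optimal dependence on runs and luminosity has not been determined before, even for one channel. We obtain it for many channels at once. The proofs use several classical tools, which are credited where they appear.

Throughout we take the quadratic response of [1] as exact and model the noise as Gaussian and independent between runs. Event reweighting and differentiable simulators give more information per run, and our lower bounds do not apply to them.

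Sec. 2 states the result and constructs an optimal strategy. Sec. 3 proves the lower bounds. A single-channel example is worked out in Sec. 4.

## 2 Propagating uncertainties on a finite budget

### 2.1 Parametrisation

In [1] the yields are $n_I=n_{0,I}\exp(\Delta_{1,I}\cdot\delta+\delta^t\Delta_{2,I}\delta)$, where the sources $\delta_i$ have unit variance. We multiply $\log n_I$ by the square root of a known reference yield, so that the statistical error of each channel equals one. The response becomes

$$f_I(\delta)=b_I+(A\delta)_I+\delta^tB_I\delta,\qquad I=1,\dots,N,\tag{1}$$

with $b$, $A$ and the $B_I$ unknown. The quantity to be estimated is

$$\Sigma=\mathbf 1+AA^t .$$

This is the matrix that the closed-form likelihood of [1] requires. In terms of the normalised residuals $y$, its systematic factor is $(\det\Sigma)^{-1/2}\exp[\tfrac12y^t(\mathbf 1-\Sigma^{-1})y]$.

A *run* has a setting $x\in[-1,1]^p$ and a luminosity $\tau\ge0$, measured in units of the data luminosity. It returns $\sqrt\tau f(x)+z$, where $z$ is a fresh standard Gaussian vector in $\mathbb R^N$.

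A *strategy* makes at most $m$ runs, of total luminosity at most $T$, and returns a symmetric matrix $\hat\Sigma$. Each setting and luminosity may depend on earlier outputs and on random numbers. We call the list of outputs the *record*. The strategy has a *fixed design* if its settings and luminosities do not depend on the record.

The error is

$$\ell=\|\hat\Sigma-\Sigma\|_\Sigma^2,\qquad \|M\|_\Sigma=\|\Sigma^{-1/2}M\Sigma^{-1/2}\|_F\le\|M\|_F .$$

Here $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ will denote the operator norm.

The smallness of the sources is measured by

$$h(A)=\max_i a_i^t\Sigma^{-1}a_i=\max_i\max_{v\ne0}\frac{(v\cdot a_i)^2}{v^t\Sigma v},$$

where the $a_i$ are the columns of $A$. This is the largest share of variance that one source contributes to any combination of channels. A response is *admissible* if $h(A)\le h$. We assume throughout that

$$C_0\,\frac{N+\log p}{p}\le h\le1,\tag{2}$$

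where $C_0$ is a sufficiently large absolute constant. The signs $\lesssim$ and $\gtrsim$ hide absolute constants.

### 2.2 The optimal error

Let $R(m,T)$ be the infimum over strategies of the supremum of $\mathrm E\,\ell$ over admissible responses. Define $R^{\rm fix}$ in the same way for fixed designs. Define $R^{\rm one}$ for strategies, adaptive or not, whose settings each have at most one nonzero coordinate.

**Theorem.** *In the model of Sec. 2.1, assume (2). For an integer $1\le k\le p$ and $T>0$, put*

$$\Phi=\min\Big\{N,\ N^2\Big[\frac1k-\frac1p+\min\Big(\frac1T,\frac p{T^2}\Big)+\frac hT\Big]\Big\},$$

$$\Phi^{\rm fix}=\min\Big\{N,\ N^2\Big[\frac1k-\frac1p+\frac1T\Big]\Big\}.$$

*Then:*

1. *$R(2k+4N,T)\lesssim\Phi\lesssim R(2k+1,T)$. The upper bound uses at most two rounds of simulation.*
2. *$R^{\rm fix}(2k,T)\lesssim\Phi^{\rm fix}\lesssim R^{\rm fix}(2k+1,T)$.*
3. *$R^{\rm one}(m,T)\gtrsim\min\{N,N^2p/T\}$ for every $m$.*

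*For $k=p$, the lower bounds in 1 and 2 hold for any number of runs. Each lower bound also holds in probability: for every strategy concerned, some admissible response makes $\ell$ at least of the stated order with probability $\gtrsim1$.*

The lower bounds use the quadratic terms only to show that runs must come in pairs. If $b$ and the $B_I$ are known to vanish, they hold with $k$ runs in place of $2k+1$.

The term $\min(1/T,p/T^2)+h/T$ has three regimes. It is of order $1/T$ up to $T=p$, of order $p/T^2$ up to $T=p/h$, and of order $h/T$ afterwards. App. B gives the exact leading constant in the middle regime.

### 2.3 First round: error propagation

Two runs at $\pm x$, sharing a luminosity $\tau$ equally, measure $Ax$ with Gaussian noise of covariance $\mathbf 1/\tau$. Both $b$ and the $B_I$ cancel in their difference.

We apply this to an orthogonal design, as in weighing experiments [8], with the random signs and subsampling of [9]. Start from the orthogonal Hartley matrix, whose entries are $p^{-1/2}(\cos+\sin)(2\pi ij/p)$, and multiply its rows by independent random signs. Call the result $Q$ and its columns $q_j$. Then $Q_{ij}^2\le2/p$.

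Choose a uniformly random set $\Omega$ of $k$ columns, and put $L=\sqrt{p/k}\,Q_\Omega$. For each $j\in\Omega$, spend luminosity $T/k$ on the pair $\pm\sqrt{p/2}\,q_j$, which lies in $[-1,1]^p$. After rescaling we obtain the $N\times k$ matrix

$$\hat A=A'+Z_1,\qquad A'=AL,$$

where $Z_1$ has independent centred Gaussian entries of variance $\sigma^2=2/T$.

We first bound the error from subsampling. Write $\tilde A=\Sigma^{-1/2}A$, so that $\|\tilde A\|\le1$ and $\|\tilde A\|_F^2\le N$. Each $v_j=\tilde Aq_j$ is a sum of fixed vectors with independent signs. Hence

$$\mathrm E|v_j|^4\le3(\mathrm E|v_j|^2)^2\le12N^2/p^2 .$$

The variance formula for sampling without replacement, applied to the matrices $v_jv_j^t$, gives

$$\mathrm E\|A'A'^t-AA^t\|_\Sigma^2\le\frac{p^2}{k}\,\frac{p-k}{p-1}\,\frac{12N^2}{p^2}\le24N^2\Big(\frac1k-\frac1p\Big).\tag{3}$$

Since $\mathrm E\,LL^t=\mathbf 1$, the noise terms satisfy

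$$\mathrm E\|A'Z_1^t\|_\Sigma^2\le N^2\sigma^2,\qquad \mathrm E\|Z_1Z_1^t-k\sigma^2\mathbf 1\|_F^2=N(N+1)k\sigma^4 .\tag{4}$$

The estimate $\hat\Sigma=\mathbf 1+\hat A\hat A^t-k\sigma^2\mathbf 1$ therefore has

$$\mathrm E\,\ell\lesssim N^2\Big(\frac1k-\frac1p+\frac1T+\frac k{T^2}\Big).$$

For $T\ge1$, use only $\min(k,\lceil T\rceil)$ pairs. The bound then becomes $\mathrm E\,\ell\lesssim N^2(1/k-1/p+1/T)$. The trivial estimate $\hat\Sigma=\mathbf 1$ always has $\ell\le N$, which also covers $T<1$. This proves the upper bound in part 2.

It also proves the upper bound in part 1 when $T<p$ or $k<p/2$, because $\Phi^{\rm fix}\lesssim\Phi$ in those cases.

### 2.4 Second round: error combination

Suppose now that $T\ge p$ and $k\ge p/2$. Run the first round with half of the luminosity, so that $\sigma^2=4/T$.

The term to be removed is $A'Z_1^t$. We do so by measuring the response along the combinations of sources found in the first round. This is an experimental version of the one-step correction for quadratic functionals [10]. Put

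$$P=\hat AL^t,\qquad\text{so that}\qquad AP^t=A'\hat A^t .$$

The columns $P_i$ span $\mathbb R^N$ almost surely, since $k\ge N$. We need to measure $AP^t$ accurately with few settings, all inside $[-1,1]^p$. Two classical results provide such settings.

- *Kiefer–Wolfowitz* [11]. For vectors $P_i$ spanning $\mathbb R^N$, there are probability weights $w_i$ such that $M=\sum_iw_iP_iP_i^t$ is invertible and $P_i^tM^{-1}P_i\le N$ for all $i$.
- *Kashin* [12]. There is an absolute constant $\kappa$ such that, for every $N$, some $N\times2N$ matrix $U$ with $UU^t=\mathbf 1$ has the following property. Every $v\in\mathbb R^N$ equals $Uc$ for some $c$ with $\|c\|_\infty\le\kappa|v|/\sqrt N$. This representation was used for bounded statistical queries in [13].

Write $M^{-1/2}P_i=Uc_i$ with $\|c_i\|_\infty\le\kappa$. Let $X$ be the $p\times2N$ matrix with rows $c_i^t/\kappa$, and let $V=\kappa M^{1/2}U$. The entries of $X$ lie in $[-1,1]$, and

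$$P=VX^t,\qquad \operatorname{tr}(V^t\Sigma^{-1}V)=\kappa^2\sum_iw_iP_i^t\Sigma^{-1}P_i\le\kappa^2\hat h,\tag{5}$$

where $\hat h=\max_iP_i^t\Sigma^{-1}P_i$. The construction requires no knowledge of $\Sigma$ or $h$.

Divide the remaining luminosity equally among the $2N$ pairs given by the columns of $X$. This measures $AX+Z_2$, where the entries of $Z_2$ have variance $4N/T$. Define

$$Y=(AX+Z_2)V^t,\qquad\hat\Sigma=\mathbf 1+Y+Y^t-\hat A\hat A^t+k\sigma^2\mathbf 1 .$$

The terms linear in $Z_1$ cancel, leaving

$$\hat\Sigma-\Sigma=(A'A'^t-AA^t)-(Z_1Z_1^t-k\sigma^2\mathbf 1)+Z_2V^t+VZ_2^t .\tag{6}$$

By (5) and $\operatorname{tr}\Sigma^{-1}\le N$,

$$\mathrm E\|Z_2V^t\|_\Sigma^2\le\frac{4\kappa^2N^2}{T}\,\mathrm E\,\hat h .\tag{7}$$

*Bounding $\hat h$.* Suppose that random vectors $u_1,\dots,u_p\in\mathbb R^N$ satisfy $\mathrm Ee^{\lambda\cdot u_i}\le e^{v|\lambda|^2/2}$ for all $\lambda$. Averaging over a Gaussian $\lambda$ of covariance $\mathbf 1/(2v)$ gives $\mathrm Ee^{|u_i|^2/(4v)}\le2^{N/2}$. Jensen's inequality then gives

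$$\mathrm E\max_i|u_i|^2\le4v(N+\log p).\tag{8}$$

Let $\xi_j=1_{\{j\in\Omega\}}-k/p$. These variables are negatively associated [14], so $\mathrm Ee^{\lambda\cdot\xi}\le\prod_j\mathrm Ee^{\lambda_j\xi_j}$ when all $\lambda_j$ have the same sign. Split a general $\lambda$ into its positive and negative parts. Cauchy–Schwarz and Hoeffding's lemma then give $\mathrm Ee^{\lambda\cdot\xi}\le e^{|\lambda|^2/4}$.

Now condition on $Q$, and write

$$u_i=\Sigma^{-1/2}(P_i-a_i)=\frac pk\,\tilde AQ\operatorname{diag}(Q^te_i)\,\xi+\Sigma^{-1/2}Z_1L^te_i .$$

The matrix multiplying $\xi$ has squared norm at most $8/p$. Given $\Omega$, the last term is a centred Gaussian with covariance at most $2\sigma^2\mathbf 1\preceq(8/p)\mathbf 1$. Thus (8) applies with $v=12/p$, and

$$\mathrm E\,\hat h\le2h(A)+96\,\frac{N+\log p}{p}\lesssim h .$$

Inserting (3), (4) and (7) into (6) yields

$$\mathrm E\,\ell\lesssim N^2\Big(\frac1k-\frac1p+\frac p{T^2}+\frac hT\Big).$$

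This completes the proof of the upper bounds.

### 2.5 Practical considerations

The total variation distance between two Gaussians with the same mean and covariances $\Sigma,\hat\Sigma$ is of order $\min(1,\sqrt\ell)$ [15]. An estimate that is not positive definite has $\ell\ge1$ and may be replaced by $\mathbf 1$.

Suppose that the expected distance must be at most $\varepsilon$ for all admissible responses, with $\varepsilon$ below a small absolute constant. Since our lower bounds hold in probability, the theorem has the following consequences.

- Every strategy needs at least $2p/(1+C\varepsilon^2p/N^2)$ runs, with $C$ absolute. When $p\ll N^2/\varepsilon^2$, the usual count of $2p+1$ is optimal to leading order.
- Varying one source at a time needs luminosity $T\gtrsim N^2p/\varepsilon^2$.
- The best fixed design needs $T$ of order $N^2/\varepsilon^2$.
- The best strategy needs $T$ of order $N^2h/\varepsilon^2+\min(N^2/\varepsilon^2,\ N\sqrt p/\varepsilon)$.

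The likelihood also requires the shifted central values $b_I+\operatorname{tr}B_I$. For $k=p$, the average of $f_I$ over the first-round settings is $b_I+\frac12\operatorname{tr}B_I$. One more run at $x=0$, of luminosity $T$, therefore gives the central values with total mean squared error $O(N/T)$. This is of no larger order than $N^2h/T$ when $h\ge1/N$.

## 3 Lower bounds for adaptive and fixed designs

We draw the response from a prior that does not depend on the strategy. We then show that, with probability $\gtrsim1$, the response is admissible and $\ell$ is large. By conditioning on its random numbers, we may assume that the strategy is deterministic. It suffices to prove the bound for each term of $\Phi$ or $\Phi^{\rm fix}$ separately. We always take $b=0$.

### 3.1 Three standard tools

*Gaussian polynomials.* A polynomial $g$ of degree at most two in Gaussian variables satisfies $\|g\|_4\le3\|g\|_2$ [16]. If $\Psi$ is a sum of squares of such polynomials, the Minkowski and Paley–Zygmund inequalities give

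$$(\mathrm E\Psi^2)^{1/2}\le9\,\mathrm E\Psi,\qquad\Pr(\Psi\ge\tfrac12\mathrm E\Psi)\ge\tfrac1{324}.\tag{9}$$

*Gaussian responses.* Let $G$ be an $N\times p$ standard Gaussian matrix, and put

$$A=\Theta^{1/2}G/\sqrt p,\qquad\tfrac12\mathbf 1\preceq\Theta\preceq2\cdot\mathbf 1.\tag{10}$$

We have $\mathrm E\|G\|^2\lesssim p$ [17], and (8) bounds $\mathrm E\max_i|a_i|^2$. By Markov's inequality and (2), the event

$$\mathcal G=\{\|A\|\le C_1,\ \max_i|a_i|^2\le h\}$$

has probability at least $1-10^{-6}$ for large absolute $C_0$ and $C_1$. On $\mathcal G$ the response is admissible and $\ell\gtrsim\|\hat\Sigma-\Sigma\|_F^2$.

*Assouad's argument.* Let $S$ be a uniformly random symmetric $N\times N$ sign matrix. Call it *regular* if $\|S\|\le C_2\sqrt N$, where $C_2$ is an absolute constant for which this has probability at least $0.99$ [17]. Let $e$ be uniform among the $N(N+1)/2$ free entries, and let $S^e$ be $S$ with that entry and its mirror image flipped.

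Suppose that each regular $S$ determines a law $\mathbb P_S$ for the record, and that

$$\mathrm E_{S,e}\big[d_{\rm TV}(\mathbb P_S,\mathbb P_{S^e})\,1_{\{S,\,S^e\text{ regular}\}}\big]\le\tfrac14.\tag{11}$$

Then every estimate $\hat S$ satisfies

$$\Pr\big(S\text{ regular},\ \|\hat S-S\|_F^2\ge N^2/12\big)\ge\tfrac16.\tag{12}$$

To see this, consider the fraction of free entries whose sign is wrongly estimated, and set it to zero if $S$ is not regular. Pairing $S$ with $S^e$ shows that its mean is at least $\frac12(0.98-0.25)>\frac13$. It is therefore at least $\frac16$ with probability at least $\frac16$. Each wrong sign contributes at least one to the squared error, which gives (12).

### 3.2 What a simulation leaves undetermined

Assume that $m\le2k+1$, or that $k=p$. Draw $A$ from (10). Independently, give the $B_I$ independent centred Gaussian entries of variance $\beta^2$.

The density of the record is a product of Gaussian densities, in which the settings $x_j$ and luminosities $\tau_j$ are functions of the record. As a function of the response, it is therefore the same as if the design had been fixed in advance. This property of adaptive experiments is also used in lower bounds for linear bandits [18].

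Let $D$ be the $m\times p$ matrix with rows $\sqrt{\tau_j}\,x_j^t$, and let $K_{jl}=\sqrt{\tau_j\tau_l}\,(x_j\cdot x_l)^2$. Integrating out the $B_I$ leaves a Gaussian likelihood for $A$. The quadratic part of its logarithm is $-\frac12\operatorname{tr}(AJA^t)$, where

$$J=D^t(\mathbf 1+\beta^2K)^{-1}D .$$

For a suitable $\beta$, every possible record satisfies

$$\operatorname{tr}J\le pT,\qquad J\text{ has at most }k\text{ eigenvalues above }\tfrac18.\tag{13}$$

The first statement follows from $|x_j|^2\le p$. The second holds with $\beta=0$ if $k=p$ or $m\le k$. The case $m\le2k+1$ is proved in App. A.

Put $W=(\mathbf 1+2J/p)^{-1}$. The function $(1+s)^{-2}$ is convex for $s\ge0$, and $1-(1+s)^{-2}\le\min(1,2s)$. Hence (13) implies

$$p-\operatorname{tr}W^2\le F:=\min(k+1,\,4T),\tag{14}$$

$$\operatorname{tr}W^2\ge\max\Big\{\frac{p-k}2,\ \frac{p^3}{(p+2T)^2}\Big\}.\tag{15}$$

Given the record, $G$ is Gaussian with covariance

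$$(\mathbf 1+\Theta\otimes J/p)^{-1}\succeq\mathbf 1\otimes W .$$

It can thus be written as $G'+G''$, where $G'$ has independent $\mathcal N(0,W)$ rows and is independent of $G''$. Condition also on $G''$. The terms of $GG^t$ that are quadratic in $G'$ are uncorrelated with those that are linear in $G'$. For every symmetric $H$, this gives

$$\mathrm V\big[\operatorname{tr}(HGG^t)\mid\text{record}\big]\ge2\|H\|_F^2\operatorname{tr}W^2,\tag{16}$$

where $\mathrm V$ denotes the variance.

The right side does not involve the posterior mean, so the bound is unaffected when a strategy steers its runs towards its current estimate. We use it in two ways, according to whether $F$ exceeds $c_1p$ for a small absolute constant $c_1$.

*Large budgets: $F>c_1p$.* Take $\Theta=\mathbf 1$. Summing (16) over an orthonormal basis of symmetric matrices gives

$$\mathrm E\big[\|\hat\Sigma-\Sigma\|_F^2\mid\text{record}\big]\ge\frac{N(N+1)}{p^2}\operatorname{tr}W^2 .$$

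Here $k\gtrsim p$ and $T\gtrsim p$. By (15), the right side is $\gtrsim N^2(1/k-1/p+p/T^2)$. Apply (9) given the record and intersect with $\mathcal G$. Then $\ell$ is at least of this order, for an admissible response, with probability at least $1/324-10^{-6}$.

*Small budgets: $F\le c_1p$.* We now treat $\Theta$ as unknown. Let it move along a segment in the range allowed by (10), with velocity $\dot\Theta$. If $A$ itself were observed, the score would be

$$\tfrac12\operatorname{tr}\big[H(GG^t-p\mathbf 1)\big],\qquad H=\Theta^{-1/2}\dot\Theta\,\Theta^{-1/2},$$

whose variance is $\frac p2\|H\|_F^2$. The score of the record is the conditional expectation of this quantity; this is the missing-information principle [19]. The law of total variance, (16) and (14) therefore bound the Fisher information of the record by

$$\tfrac12\|H\|_F^2\;\mathrm E\,(p-\operatorname{tr}W^2)\le2F\|\dot\Theta\|_F^2 .\tag{17}$$

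For regular $S$, take

$$\Theta_S=\mathbf 1+\epsilon S,\qquad\epsilon^2=\min\Big\{\frac1{4C_2^2N},\ \frac1{64F}\Big\}.$$

Parametrise the segment from $\Theta_S$ to $\Theta_{S^e}$ by $[0,1]$, so that $\|\dot\Theta\|_F^2\le8\epsilon^2$. The total variation distance between the endpoints of a path is at most half the integral of the square root of the Fisher information. By (17) it is at most $2\epsilon\sqrt F\le\frac14$, so (11) holds.

Apply (12) to $\hat S=(\hat\Sigma-2\cdot\mathbf 1)/\epsilon$. With probability at least $\frac16$, $S$ is regular and

$$\|\hat\Sigma-\mathbf 1-\Theta_S\|_F^2\ge\epsilon^2N^2/12 .$$

For each regular $S$ we also have $\mathrm E\|AA^t-\Theta_S\|_F^2\le8N^2/p$. If $c_1$ is small enough and $C_0$ is large enough, then $\epsilon^2\ge38400/p$. Markov's inequality then gives $\|AA^t-\Theta_S\|_F^2\le\epsilon^2N^2/48$ with probability at least $0.99$.

Intersect these events with $\mathcal G$ and use the triangle inequality. With probability at least $0.15$, the response is admissible and

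$$\ell\gtrsim\epsilon^2N^2\gtrsim\min\Big\{N,\ N^2\Big(\frac1k+\frac1T\Big)\Big\}.$$

The two cases together establish every term of $\Phi$ except $h/T$.

### 3.3 Known combinations of sources

The remaining term persists even if the relevant combinations of sources are known. Set $B_I=0$, and choose an integer $r$ with $1/h\le r\le p/N$. Take $N$ disjoint blocks of $r$ sources. Let row $I$ of $A_0$ equal $r^{-1/2}$ on block $I$ and zero elsewhere.

For regular $S$ and $\epsilon^2\le1/(4C_2^2N)$, put

$$A_S=M_SA_0,\qquad M_S=\mathbf 1+\epsilon S,\qquad\Sigma_S=\mathbf 1+M_S^2 .$$

Then $\frac12\mathbf 1\preceq M_S\preceq\frac32\mathbf 1$ and $h(A_S)\le1/r\le h$.

Let $\Lambda$ be the maximum of $|A_0x|^2$ over the permitted settings. For every vector $v$,

$$\sum_e|(S-S^e)v|^2=4N|v|^2 .$$

The chain rule for relative entropy, used as in adaptive sensing [20], gives

$$\sum_e\mathrm{KL}(\mathbb P_S\|\mathbb P_{S^e})\le2\epsilon^2NT\Lambda,$$

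where the sum is over those $e$ for which $S^e$ is regular. By the inequalities of Pinsker and Jensen, (11) holds for

$$\epsilon^2=\min\Big\{\frac1{4C_2^2N},\ \frac N{32T\Lambda}\Big\}.$$

Let $\hat S$ be a regular matrix minimising $\|\hat\Sigma-\Sigma_{\hat S}\|_F$. For $M,M'\succeq\frac12\mathbf 1$ we have

$$\operatorname{tr}[(M^2-M'^2)(M-M')]=\operatorname{tr}[(M+M')(M-M')^2]\ge\|M-M'\|_F^2 .$$

Thus $\|M^2-M'^2\|_F\ge\|M-M'\|_F$, and

$$\|\hat\Sigma-\Sigma_S\|_F\ge\tfrac12\|\Sigma_{\hat S}-\Sigma_S\|_F\ge\tfrac12\epsilon\|\hat S-S\|_F .$$

By (12), $\ell\gtrsim\min\{N,N^3/(T\Lambda)\}$ with probability at least $\frac16$. Condition (2) permits the following two choices of $r$.

- For arbitrary settings, take $r=\lceil1/h\rceil$. Then $\Lambda=Nr$, and the bound is of order $\min\{N,N^2h/T\}$. This completes part 1.
- For one source at a time, take $r=\lfloor p/N\rfloor$. Then $\Lambda=1/r$, and the bound is of order $\min\{N,N^2p/T\}$. This proves part 3.

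### 3.4 Fixed designs

In view of part 1, it remains to prove the bound $N^2/T$ for fixed designs when $T\ge p$. Use (10) with $\Theta=\mathbf 1$ and $B_I=0$.

The matrices $J$ and $W_1=(\mathbf 1+J/p)^{-1}$ are now deterministic. The posterior mean $\hat G$ has independent $\mathcal N(0,\mathbf 1-W_1)$ rows. The residual $G-\hat G$ is independent of the record and has independent $\mathcal N(0,W_1)$ rows. Expanding $GG^t$ gives

$$p^2\,\mathrm E\big[\|\hat\Sigma-\Sigma\|_F^2\mid\text{record}\big]\ge\Psi:=N(N+1)\operatorname{tr}W_1^2+2(N+1)\operatorname{tr}(\hat GW_1\hat G^t).$$

Since $W_1\preceq\mathbf 1$ and $\operatorname{tr}J\le pT$,

$$\mathrm E\Psi=N(N+1)\operatorname{tr}(2W_1-W_1^2)\ge N^2\operatorname{tr}W_1\ge\frac{N^2p^2}{p+T}.$$

Apply (9) first to $\Psi$, and then to the squared error given the record. After intersecting with $\mathcal G$, we find that the response is admissible and $\ell\gtrsim N^2/T$ with probability at least $324^{-2}-10^{-6}>0$. This completes the proof of the theorem. $\square$

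## 4 An example with a single channel

Take $N=1$, let $p$ be a power of two, and let $a_i=\pm p^{-1/2}$. The systematic and statistical errors are then equal, so $\Sigma=2$.

Central differences taken one source at a time measure each $a_i$ with variance $\sigma^2=p/T$. If the settings are instead the columns of a $\pm1$ Hadamard matrix, the variance is $\sigma^2=1/T$. In both cases, the bias-corrected sum of squares has $\mathrm E\,\ell=\sigma^2+p\sigma^4/2$.

In the two-round strategy, half of the luminosity goes to the Hadamard design, which yields an estimate $P$ of $A$. With one channel, the second round needs only the pair $\pm P^t/\|P\|_\infty$. Eq. (6) gives its exact error.

| Strategy | Runs | $\mathrm E\,\ell$ | As $T\to\infty$ |
|---|---|---|---|
| One source at a time | $2p$ | $p/T+p^3/(2T^2)$ | $p/T$ |
| Hadamard design | $2p$ | $1/T+p/(2T^2)$ | $1/T$ |
| Two rounds | $2p+2$ | $2\,\mathrm E[\max_iP_i^2]/T+2p/T^2$ | $2/(pT)$ |

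At large luminosity, moving half of the events to two well-chosen runs reduces the squared error of the Hadamard design by a factor $p/2$.

## 5 Conclusion

For quadratic responses with independent Gaussian simulation noise, and under condition (2), we have found the optimal error on the covariance that enters the likelihood of [1].

The two costs behave differently. When $p\ll N^2$ and the second derivatives are unrestricted, almost none of the usual $2p+1$ runs can be saved. The number of events, however, can be reduced by a factor of order at least $p$, and at high precision by one of order at least $p/h$. Two rounds of simulation achieve this.

Some limitations remain. The constants, including $C_0$, are not optimised, so the lower bounds give scaling laws rather than numerical limits for a given analysis. The adaptive upper bound uses up to $4N$ more runs than the lower bound. We have also not determined how the required number of runs passes from about $p$ to about $2p$ when the second derivatives obey a known bound.

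## Appendix A. Two runs per derivative

We prove that, for $\beta$ large enough in terms of $m$, $p$ and $T$ only, $J$ has at most $m/2$ eigenvalues above $\eta=\frac18$. This gives the second statement of (13).

Write $s_l$ for the $l$-th largest singular value. Put $\Gamma=(\mathbf 1+\beta^2K)^{-1/2}$, so that $J=(\Gamma D)^t(\Gamma D)$. Suppose that $s_l(\Gamma D)>\sqrt\eta$ for some $m/2<l\le m$. Since $\|\Gamma\|\le1$, we also have $s_l(D)>\sqrt\eta$.

Set $\rho=\sqrt{\eta/(4T)}$, and obtain $D_1$ from $D$ by setting to zero the rows with $|x_j|\le\rho$. Then $\|D-D_1\|\le\sqrt\eta/2$, so $s_l(D_1)>\sqrt\eta/2$.

There is a $\gamma>0$, depending only on $m$ and $p$, such that some unit vector $u$ satisfies $|u\cdot x_j|\ge\gamma|x_j|$ for all $j$. Indeed, for small enough $\gamma$, a uniformly random $u$ violates each condition with probability less than $1/m$.

Put $M=\operatorname{diag}(u\cdot x_j)$. The matrix $K$ is the entrywise product of $DD^t$ with the Gram matrix of the $x_j$. That Gram matrix dominates the matrix with entries $(u\cdot x_j)(u\cdot x_{j'})$ in the semidefinite order. The Schur product theorem therefore gives

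$$K\succeq MDD^tM .$$

Moreover $|MDv|\ge\gamma\rho|D_1v|$ for every $v$. Hence $K$ has at least $l$ eigenvalues above $\gamma^2\rho^2\eta/4$, and

$$s_{m-l+1}(\Gamma)\le\frac2{\beta\gamma\rho\sqrt\eta}.$$

Since $l\ge m-l+1$, it follows that

$$s_l(\Gamma D)\le s_l(\Gamma)\,\|D\|\le\frac{2\sqrt{pT}}{\beta\gamma\rho\sqrt\eta}.$$

For large $\beta$ this is below $\sqrt\eta$, a contradiction. $\square$

## Appendix B. The exact constant in the middle regime

**Proposition.** *In the model of Sec. 2.1, assume (2), and let $T/p\to\infty$ and $hT/p\to0$. Then*

$$\inf_mR(m,T)=(1+o(1))\,\frac{N(N+1)\,p}{T^2}.$$

*Upper bound.* The assumptions force $p\to\infty$. Paley's construction [21] gives a Hadamard matrix of order $q+1$ for each prime $q\equiv3\pmod4$. By the prime number theorem in arithmetic progressions, there is one of order $p'\ge p$ with $p'=(1+o(1))p$.

Add $p'-p$ sources that have no effect, and use all columns of this matrix as first-round settings. Give the second round a fraction $\alpha=\sqrt{hT/p}$ of the luminosity. The first-round variance is then $\sigma^2=1/((1-\alpha)T)$.

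The first term of (6) vanishes. The noise terms from the two rounds are uncorrelated, and $\mathrm E\,\hat h\lesssim h$ as before. Hence

$$\mathrm E\,\ell\le N(N+1)p'\sigma^4+O\Big(\frac{N^2h}{\alpha T}\Big)=(1+o(1))\,\frac{N(N+1)p}{T^2}.$$

*Lower bound.* Take $B_I=0$ and $A=sG/\sqrt p$, with $s=(p/T)^{1/4}$. Given the record, the rows of $A$ are independent Gaussians with covariance $(ps^{-2}\mathbf 1+J)^{-1}$. As in Sec. 3.2, the conditional mean of $\Psi=\|\hat\Sigma-\Sigma\|_F^2$ is at least

$$v=\frac{N(N+1)p}{(ps^{-2}+T)^2}=(1-o(1))\,\frac{N(N+1)p}{T^2}.$$

Since $s\to0$, the event $\mathcal G'=\{\|A\|^2\le s,\ \max_i|a_i|^2\le h\}$ has probability $1-o(1)$. On it the response is admissible and $\ell\ge\Psi/(1+s)^2$.

Let $\zeta$ be the conditional probability, given the record, that $\mathcal G'$ fails. Cauchy–Schwarz and (9) give

$$\mathrm E[\Psi1_{\mathcal G'}\mid\text{record}]\ge v\max\{0,\,1-9\sqrt\zeta\}.$$

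Since $\mathrm E\sqrt\zeta\to0$, averaging over the record proves the lower bound. $\square$
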